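\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Chaos from Arbitrarily Small Asymmetry\\ in Three Queues with Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queues whose customers act on delayed information can oscillate, and a small asymmetry between two such queues is known to shift the equilibrium and the critical delay. We show that with three queues, asymmetry produces chaos. Consider the fluid model with multinomial logit choice, arrival rate $\lambda$, sensitivity $\theta$ and delay $\Delta$. Fix the customer preferences and any service rates for which one queue is strictly slower than the other two. Then there is a constant $M$ such that, whenever $M/(\lambda\theta)\le\Delta\le 1/M$, the model has a compact invariant set with positive topological entropy and infinitely many periodic orbits. The proof reduces the slowly oscillating solutions of a shortest queue limit to an explicit piecewise linear interval map. In the limit model, almost every slowly oscillating solution is chaotic for a set of service rates that fills more than 61\% of the simplex. For distinct rates close to symmetry, the chaos in the limit model coexists with a stable cycle that visits the queues from fastest to slowest. We do not prove that the chaotic set of the logit model is attracting.
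\end{abstract}

\section{Introduction}\label{sec_intro}

A customer who chooses a queue from a posted queue length usually acts on old information. By the time the posted number responds to her choice, many others have made the same one. Mitzenmacher \cite{mitz} studied this herding in load balancing. Pender, Rand and Wesson \cite{prw17,prw20} described it by a system of delay differential equations in which customers follow a multinomial logit model, and found a critical delay at which the queues begin to oscillate. Later work has treated the size of the oscillations \cite{nprw}, other choice functions \cite{dp22}, and delays in transit \cite{abe}.

The queues in these fluid models are identical. Doldo, Pender and Rand \cite{dpr} removed this assumption for two queues. They perturbed the parameters of one queue and approximated the new equilibrium, critical delay and amplitude. In their analysis, asymmetry changes these numbers, but the queues still either settle or oscillate periodically. This leads us to ask whether a small asymmetry can produce motion of a different kind.

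We show that it can when there are three queues. The mechanism is \emph{overtaking}. Two identical queues that receive no customers keep their order as they drain. If their service rates differ, the faster one can pass the slower one before the customers have reacted, and the slower queue then receives only a short burst of arrivals. The length of this burst is the initial gap between the two queues divided by the difference of their draining rates. A smaller asymmetry makes overtaking rarer, but it also makes the outcome more sensitive to the gap. The resulting horseshoe therefore exists however small the asymmetry is, provided that $\lambda\theta\Delta$ is large enough and the delay is short compared with the service times.

Chaos is known in other models of routing. The closest is the switched arrival system of Chase, Serrano and Ramadge \cite{csr}, where the input moves to whichever of three buffers has just emptied. That system has no delay, and it is chaotic even when symmetric. Discrete time examples are given by Feichtinger, Hommes and Herold \cite{fhh} and by Chotibut et al.\ \cite{cfmp}, who find chaos in asymmetric two-route games at large demand. These results do not carry over to a constant delay in continuous time, where a scalar equation with monotone feedback obeys the Poincar\'e--Bendixson theorem of Mallet-Paret and Sell \cite{mps}. To our knowledge, chaos has not been established before for queues with logit choice and a constant delay.

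Our method also has precedents. An der Heiden and Walther \cite{hw} constructed chaotic scalar delay equations from nearly piecewise constant, nonmonotone feedback; see \cite{mg} for a recent account of that literature. Sieber \cite{sieber} reduced delayed relay systems near periodic orbits to finite dimensional piecewise smooth maps. Our passage from the limit to the smooth model is a covering argument of the kind developed by Zgliczy\'nski and Gidea \cite{zg}.

\subsection{Main Contributions of Paper}

\begin{itemize}
\item For any service rates $\mu_1\ge\mu_2>\mu_3>0$ and any fixed preferences, we prove that the logit model has a chaotic invariant set when $M/(\lambda\theta)\le\Delta\le1/M$, with $M$ depending on the rates and preferences. If also $\mu_1\le4\mu_3$, then every concatenation of the words $132$ and $1323$ occurs as the order in which the queues take turns being shortest (Corollary \ref{cor_main}).
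\item We compute the exact return map for the slowly oscillating solutions of the shortest queue limit, for all such service rates (Theorem \ref{thm_map}).
\item For the limit model, we give an explicit region of service rates in which, for almost all rates, almost every slowly oscillating solution is chaotic (Theorem \ref{thm_typical}). We give another in which the asymmetry selects a stable direction of rotation (Proposition \ref{prop_robin}).
\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec_model} introduces the model and its shortest queue limit. Section \ref{sec_map} derives the return map of the limit, and Section \ref{sec_limit} analyzes that map. Section \ref{sec_logit} carries the horseshoe over to the logit model. Section \ref{sec_conclusion} lists what remains open.

\section{Asymmetric Queueing Model}\label{sec_model}

We study the three-queue version of the model in \cite{dpr}, with a common arrival rate $\lambda>0$ and a common sensitivity $\theta>0$:
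\begin{equation}\label{model}
\dot q_i(t)=\lambda\,\frac{\exp(\alpha_i-\theta q_i(t-\Delta))}{\sum_{j=1}^3\exp(\alpha_j-\theta q_j(t-\Delta))}-\mu_iq_i(t),\qquad i=1,2,3 .
\end{equation}
Here $\mu_i>0$ is the service rate of queue $i$ and $\alpha_i$ is the customers' preference for it.

\begin{definition}
Equation \eqref{model} is \emph{chaotic} if its solution semiflow has a compact invariant set of positive functions in $C([-\Delta,0],\mathbb R^3)$ that has positive topological entropy and contains infinitely many periodic orbits.
\end{definition}

Fix a probability vector $p$ with
\begin{equation}\label{order}
p_1\ge p_2>p_3>0 .
\end{equation}
The main case is $p_i=\mu_i/(\mu_1+\mu_2+\mu_3)$. In the variables $x_i(t)=(q_i(\Delta t)-\lambda p_i/\mu_i)/(\lambda\Delta)$, Equation \eqref{model} becomes
\begin{equation}\label{scaled}
\dot x_i(t)=P_i(x(t-1))-p_i-\mu_i\Delta\,x_i(t),\qquad
P_i(x)=\frac{e^{\gamma_i-\beta x_i}}{\sum_je^{\gamma_j-\beta x_j}},
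\end{equation}
where $\beta=\lambda\theta\Delta$ and $\gamma_i=\alpha_i-\lambda\theta p_i/\mu_i$. Our small parameter is
\begin{equation}\label{eps}
\varepsilon=\max_{i,j}\Big\{\frac1\beta,\ \mu_i\Delta,\ \frac{|\gamma_i-\gamma_j|}{\beta}\Big\}.
\end{equation}
We call queue $i$ \emph{shortest} when $x_i$ is strictly smaller than the other two coordinates. In the main case the numbers $\lambda p_i/\mu_i$ are equal, so the word has its usual meaning. Letting $\varepsilon\to0$ formally gives the \emph{shortest queue limit}
\begin{equation}\label{limit}
\dot x_i(t)=\mathbf 1\{\text{queue $i$ is shortest at time }t-1\}-p_i .
\end{equation}
This is also the fluid model of three busy servers with speeds $p_i$ and unit input, under join-the-shortest-queue routing with unit delay. We say that queue $i$ is \emph{fed} when the indicator equals one. The solutions that we use have ties for the minimum only at isolated times, so no tie-breaking rule is needed.

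\section{Return Map of the Shortest Queue Limit}\label{sec_map}

In this section, we reduce Equation \eqref{limit} to a map of the line. Put
\[
a=p_1-p_2,\qquad b=p_2-p_3,\qquad c=a+b,\qquad r_i=3p_i ,
\]
so that $r_1=1+a+c$, $r_2=1-a+b$ and $r_3=1-b-c$. We use the linear functions
\begin{align*}
W_1(x)&=(1-a)(x_3-x_1)-(1-c)(x_2-x_1),\\
W_2(x)&=(1-b)(x_1-x_2)-(1+a)(x_3-x_2),\\
W_3(x)&=(1+c)(x_2-x_3)-(1+b)(x_1-x_3).
\end{align*}
For a permutation $(i,j,k)$ of $(1,2,3)$, let $\pm$ denote its sign. Substitution in \eqref{limit} gives
\begin{equation}\label{rates}
\dot W_i=0,\qquad \dot W_j=\pm r_k,\qquad \dot W_k=\mp r_j\qquad\text{while queue $i$ is fed.}
\end{equation}

A time $t$ is an \emph{exit from queue $i$} if that queue is shortest throughout $(t-1,t)$ and is tied for the minimum at time $t$. Its \emph{label} is $w=W_i(x(t))$, and we denote the exit by $(i,w)$. The label determines $x(t)$ up to a multiple of $(1,1,1)$. We call a solution \emph{slowly oscillating} if it starts with an exit from queue 1. For example, every constant initial function for which queue 1 is shortest leads to such an exit.

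The following constants describe the passage from one exit to another:
\begin{gather*}
A=\frac{1+a}{1-a},\quad B=\frac{1+b}{1-b},\quad C=\frac{1+c}{1-c},\quad m=\frac{AB}{C},\quad
w_*=b(1-c)\min\Big\{1,\frac{1-a}{c}\Big\},\\
K_1=\frac{r_1-bc}{b(1-c)},\quad K_2=\frac{r_2-bc}{c(1-b)},\quad K_3=\frac{r_3+ab}{a(1+b)},\quad
K_4=\frac{(r_2+r_3)/b+r_3/a}{1-c}-1 .
\end{gather*}
The constants $K_3$ and $K_4$ are used only when $a>0$.

\begin{table}[ht]
\centering
\begin{tabular}{cclll}
\toprule
Row & Exit from & Label & Queues that become shortest & Resulting exit\\
\midrule
1 & 1 & $w\ge0$ & 2 & $(2,\ r_3-Aw)$\\
2 & 1 & $-w_*<w<0$ & 3, 2 & $(2,\ r_3+K_1w)$\\
3 & 1 & $-b(1-c)<w\le-w_*$ & 3, 2, 1 & $(1,\ -r_3/a-K_4w)$\\
4 & 1 & $w\le-b(1-c)$ & 3 & $(3,\ -r_2-Cw)$\\
\midrule
5 & 2 & $w\le0$ & 1 & $(1,\ -r_3-w/A)$\\
6 & 2 & $0<w<c(1-b)$ & 3, 1 & $(1,\ -r_3+K_2w)$\\
7 & 2 & $w\ge c(1-b)$ & 3 & $(3,\ r_1-Bw)$\\
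\midrule
8 & 3 & $w\ge0$ & 1 & $(1,\ r_2-w/C)$\\
9 & 3 & $-a(1+b)<w<0$ & 2, 1 & $(1,\ r_2+K_3w)$\\
10 & 3 & $w\le-a(1+b)$ & 2 & $(2,\ -r_1-w/B)$\\
\bottomrule
\end{tabular}
\caption{Transitions between exits. Row 3 is empty unless $a+c>1$.}\label{tab_rows}
\end{table}

\begin{lemma}\label{lem_rows}
Assume \eqref{order}, and exclude the exit $(3,0)$ if $a=0$. After an exit, the solution of \eqref{limit} continues as shown in Table \ref{tab_rows}. Ties for the minimum occur only when the shortest queue changes, and all three queues are tied only at exits with label $0$.
\end{lemma}

\begin{proof}
Let the exit from queue $i$ occur at time $0$, with $x_i=x_j$ and $g=x_k-x_j\ge0$. If $g=0$, name the queues so that $p_j>p_k$. At time $0$,
\begin{equation}\label{initial}
w=W_i=\pm(1-p_i+p_j)g,\qquad W_j=\mp(1+p_i-p_j)g,\qquad W_k=\pm(p_j-p_i)g .
\end{equation}
Queue $i$ is fed on $(0,1)$. On that interval $x_i-x_j=(1-p_i+p_j)t>0$ and $x_k-x_j=g-(p_k-p_j)t$.

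Suppose first that $g\ge p_k-p_j$. Then queue $j$ is shortest on $(0,1)$ and is fed from time $1$ until it meets another queue. This meeting occurs, because a fed queue gains on both others at rate at least $1-c$. By \eqref{rates} and \eqref{initial}, the exit from queue $j$ has label $\pm(r_k-(1+p_i-p_j)g)$. This gives rows 1, 4, 5, 7, 8 and 10.

Suppose next that $g<p_k-p_j$. Then queue $k$ overtakes queue $j$ at time $s=g/(p_k-p_j)\in(0,1)$, and queue $j$ is fed on $(1,1+s)$. On $[1,1+s]$ we have $x_j>x_k$ and
\[
x_i-x_k=1-g-(p_i-p_k)t .
\]
If this stays positive, then queue $k$ is fed from time $1+s$ until its exit, whose label is $\pm((p_j-p_i)g-r_j+r_is)$. Positivity always holds when $k=1$, which gives rows 6 and 9. In the remaining case $(i,j,k)=(1,3,2)$, it holds exactly when $g<b(1-a)/c$, which gives row 2.

If positivity fails, then $a>0$ and queue 1 overtakes queue 2 at time $t_*=(1-g)/a\in(1,1+s]$. Queue 2 is fed on $(1+s,1+t_*)$. Queue 1 drains fastest, so it remains shortest, and it is fed from time $1+t_*$ until its exit. The label of that exit is $w+r_2s-r_3(t_*-s)$, which gives row 3.
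\end{proof}

Let $f(w)$ be the label of the next exit from queue 1 after the exit $(1,w)$. The \emph{itinerary} of $w$ lists queue 1 and then the queues that are shortest before queue 1 is shortest again. Parentheses mark a queue that is overtaken before it is fed. Define
\[
z_1=-\frac{r_2}{C},\qquad z_2=-\frac{r_3}{K_1},\qquad z_3=\frac{r_3}{A},\qquad
\ell_2=\frac{2r_3}{1+a},\qquad \ell_3=\frac{2r_2}{1+c},\qquad J=[-r_3,r_2].
\]

\begin{theorem}\label{thm_map}
Assume \eqref{order}. The map $f$ is defined and continuous on $\mathbb R$, except at $z_1\notin J$ when $a=0$. It is piecewise affine, and its possible branches are
\begin{center}
\begin{tabular}{lll@{\qquad\qquad}lll}
\toprule
Itinerary & Rows & Slope & Itinerary & Rows & Slope\\
\midrule
$12$ & $1,5$ & $1$ & $12(3)$ & $1,6$ & $-AK_2$\\
$13$ & $4,8$ & $1$ & $13(2)$ & $4,9$ & $-CK_3$\\
$123$ & $1,7,8$ & $-m$ & $1(3)2$ & $2,5$ & $-K_1/A$\\
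$132$ & $4,10,5$ & $-1/m$ & $1(3)2(3)$ & $2,6$ & $K_1K_2$\\
 & & & $1(3)23$ & $2,7,8$ & $mK_1/A$\\
 & & & $1(3)(2)$ & $3$ & $-K_4$\\
\bottomrule
\end{tabular}
\end{center}
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] We have $1/2<m\le1$, with $m=1$ only if $a=0$. The six slopes on the right have modulus greater than $1$.
\item[(ii)] We have $f(w)=w+\ell_3$ for $w<z_1$ and $f(w)=w-\ell_2$ for $w\ge z_3$. The map decreases on $(z_1,z_2)$, increases on $(z_2,0)$ and decreases on $(0,z_3)$. Also $f(z_2)=f(z_3)=-r_3$, and $f(z_1)=r_2$ if $a>0$. Ignoring parentheses, the itinerary is $132$ on $(z_1,z_2)$ and $1323$ on $(z_2,0)$.
\item[(iii)] Every infinite orbit enters $J$. There is a compact interval $I$, containing $J$ in its interior, on which $f$ is continuous and for which $f(I)\subset J$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $Br_3<r_2$, since this is equivalent to $r_2+r_3<3$. In particular, $z_1<-r_3$ when $a=0$. Rows 1 and 2 produce labels at most $r_3$. If row 7 follows, it produces a label at least $r_1-Br_3>0$, so row 8 comes next. Row 4 produces labels at least $-r_2$. If row 10 follows, it produces a label at most $-r_1+r_2/B<0$, so row 5 comes next. Hence the list of branches is complete, and the slopes follow by composition.

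For continuity, note that adjacent rows agree at label $0$. The other break points are checked by substitution.
\begin{itemize}
\item At the exit $(2,c(1-b))$, row 6 and rows 7, 8 both give the label $3b-bc$.
\item At $(3,-a(1+b))$, with $a>0$, row 9 and rows 10, 5 both give $3b-ab$.
\item At $(1,-b(1-c))$, row 4 gives $(3,-(1+b)(1-c))$. If $a+c\le1$, row 10 then gives $(2,r_3-r_1+bc)$, in agreement with row 2. If $a+c>1$, row 9 then gives $r_2-(1-c)(b+r_3/a)$, in agreement with row 3.
\item At $(1,-w_*)$, with $a+c>1$, row 3 and rows 2, 5 both give $-r_3+(1-a)(1-a+bc)/c$.
\end{itemize}

(i) Since $r_3>0$, we have $b<1-c$ and $b<1/2$. The claims about $m$ follow from
\[
m=\frac{1+ab/(1+c)}{1+ab/(1-c)} .
\]
From $r_2-bc>1-a$ we get $AK_2>1/c>1$. From $r_3+ab\ge a(1-c)$ we get $CK_3\ge(1+c)/(1+b)>1$ when $a>0$. From $r_1-bc>1+a$ we get $K_1/A>1/b>2$, and hence $mK_1/A>1$ and $K_1K_2>1$. Finally, $r_2>3b$ gives $K_4>2$.

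(ii) We have $r_2>b(1+c)$ and $K_1w_*>1-a>r_3$. Therefore
\[
z_1<-b(1-c)\le-w_*<z_2<0<z_3 .
\]
The points $z_1,z_2,z_3$ are those at which rows 4, 2, 1, respectively, produce the label $0$. The statements can now be read from the two tables.

(iii) Rows 6 and 8 show that $f(0)\le r_2$. The right limit of $f$ at $z_1$ is $r_2$ if $a>0$, and is $3b<r_2$ if $a=0$. Thus $f$ maps $(z_1,z_3]$ into $J$. On $[z_3,\infty)$ it moves points left by $\ell_2$, to values at least $-r_3$. On $(-\infty,z_1)$ it moves them right by $\ell_3$, to values at most $r_2$. Both claims follow, with $I$ a sufficiently small enlargement of $J$.
\end{proof}

The only branch that can contract is $123$. Its domain is $[0,w_R]$, where
\begin{equation}\label{wR}
w_R=\frac{r_3-c(1-b)}{A},\qquad\text{and}\qquad f(w_R)=3b-bc>0\ \text{ if } w_R\ge0 .
\end{equation}

\section{Chaos in the Shortest Queue Limit}\label{sec_limit}

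We first treat the case in which the contracting branch is absent or is a single point:
\begin{equation}\label{region}
3p_3\le(p_1-p_3)(1-p_2+p_3).
\end{equation}
We call $f$ \emph{eventually expanding} if, for some $L$, every affine piece of $f^L|_J$ has slope of modulus greater than $1$. Put
\[
\rho=\frac{\ell_3}{\ell_2}=\frac{p_2(1+p_1-p_2)}{p_3(1+p_1-p_3)} .
\]
Then $\rho>1$, because $r_2(1+a)-r_3(1+c)=b(3+3a-r_3)>0$.

\begin{lemma}\label{lem_expand}
Assume \eqref{order} and \eqref{region}. Then $f$ is eventually expanding if $z_1<-r_3$, if $f(r_2)<z_3$, or if $\rho$ is irrational.
\end{lemma}

\begin{proof}
The branch $123$ meets $J$ in at most one point. If $a=0$, the same is true of the branch $132$, since then $r_3\le b(1-c)$. By Theorem \ref{thm_map}, every piece of $f|_J$ is therefore expanding, except for the translations $12$ and $13$. It suffices to bound the length of a run of consecutive translations in $J$.

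If $z_1<-r_3$, only the translation by $-\ell_2$ occurs, and the bound is immediate.

If $f(r_2)<z_3$, the step $12$ cannot occur twice in succession. Neither can the step $13$, since it lands at or above $\ell_3-r_3>0$. The steps in a run thus alternate, and each pair moves the point right by $\ell_3-\ell_2>0$. This bounds the run.

Let $\rho$ be irrational. Within a run, the successive points at which the step $13$ is taken follow the rotation by $\ell_3$ on the circle $\mathbb R/\ell_2\mathbb Z$. They lie in $[-r_3,z_1]$, whose length is less than $r_3<\ell_2$. An irrational rotation leaves a proper closed arc within a bounded number of steps. So a run contains boundedly many steps $13$, and each block of steps $12$ has bounded length.
\end{proof}

\begin{theorem}\label{thm_typical}
Assume \eqref{order} and \eqref{region}, and suppose that $p_1=p_2$ or that $\rho$ is irrational. Then $f$ is eventually expanding, and in particular it has no attracting periodic orbit. For Lebesgue almost every initial label $w$, the derivative $|(f^n)'(w)|$ grows exponentially, and the labels $f^n(w)$ are equidistributed with respect to an absolutely continuous probability measure.
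\end{theorem}

\begin{proof}
If $p_1=p_2$, then $z_1<-r_3$. So Lemma \ref{lem_expand} applies in both cases and gives the claims about expansion. By the theorems of Lasota and Yorke \cite{ly73} and Li and Yorke \cite{ly78}, a piecewise $C^2$ interval map $g$ with $\inf|g'|>1$ has finitely many ergodic absolutely continuous invariant probability measures, and almost every orbit is equidistributed with respect to one of them. Apply this to $g=f^L|_J$, and average the images of the measure under $f^0,\dots,f^{L-1}$. Orbits that start outside $J$ enter it through finitely many nonconstant affine maps, which preserve null sets.
\end{proof}

The ordered vectors $p$ correspond affinely to the triangle $a\ge0$, $b>0$, $a+2b<1$, which has area $1/4$. Condition \eqref{region} fails exactly when $a<1-b-1/(2-b)$, and $\rho$ is irrational almost everywhere. The proportion of the simplex covered by Theorem \ref{thm_typical} is therefore
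\[
1-4\int_0^{(3-\sqrt5)/2}\Big(1-b-\frac1{2-b}\Big)\,db=2-\sqrt5+4\log(\sqrt5-1)\approx0.612 .
\]

We now turn to all service rates, including those close to symmetry. A \emph{strict horseshoe} for $f^n$ is a pair of disjoint compact intervals $J_0,J_1\subset J$ such that $f^n$ sends the two endpoints of each interval to points strictly on opposite sides of the convex hull of $J_0\cup J_1$.

\begin{theorem}\label{thm_horseshoe}
For every $p$ satisfying \eqref{order}, some iterate of $f$ has a strict horseshoe. If
\begin{equation}\label{near}
3p_3\ge(p_1-p_3)(1-p_2+p_3),
\end{equation}
then $f$ itself has one, with $J_0\subset(z_1,z_2)$ and $J_1\subset(z_2,0)$.
\end{theorem}

\begin{proof}
Assume \eqref{near}. By \eqref{wR}, $f(0)\ge f(w_R)>0$. Also $f(z_2)=-r_3<z_2$. We claim that $f$ is positive at $\max\{z_1,-r_3\}$. If $z_1\ge-r_3$, the value is $r_2$. Otherwise, since $r_3\ge c(1-b)\ge b(1-c)$, the point $-r_3$ follows row 4 and then row 9 or row 10. With row 9, $f(-r_3)\ge3b-ab>0$. With row 10,
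\[
f(-r_3)=r_3\Big(\frac1m-1\Big)+\frac1A\Big(r_1-\frac{r_2}{B}\Big)>0 .
\]
This proves the claim. Choose $z$ with $\max\{z_1,-r_3\}<z<z_2$ and $f(z)>0$. For small $\eta>0$, we have $f(z_2\pm\eta)<z$ and $f(-\eta)>0$. Thus $J_0=[z,z_2-\eta]$ and $J_1=[z_2+\eta,-\eta]$ form a strict horseshoe.

Now assume \eqref{region}. We first find an iterate $g$ of $f$ and disjoint compact intervals $E_0,E_1\subset J$ with $g(E_i)\supset E_0\cup E_1$ for $i=0,1$. If $z_1\ge-r_3$ and $f(r_2)\ge z_3$, take $E_0=[z_1,z_2]$ and $E_1=[z_3,r_2]$. Then $f(E_0)=J$ and $f(E_1)\supset E_0$, so $g=f^2$ works.

Otherwise, $f$ is eventually expanding by Lemma \ref{lem_expand}, so the number of monotone pieces of $f^n|_J$ grows exponentially. By Misiurewicz and Szlenk \cite{ms}, the exponential growth rate of this number is the topological entropy. By Misiurewicz \cite{mis}, a continuous interval map with positive entropy has an iterate $g$ with such intervals $E_0,E_1$.

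Finally, choose compact intervals $E_{ij}\subset E_i$ with $g(E_{ij})=E_j$. These four intervals are disjoint, and $g^2$ maps each of them over the convex hull $E$ of $E_0\cup E_1$. The middle two lie in the interior of $E$. Each of the two contains a subinterval whose endpoints are sent to the two endpoints of $E$. These subintervals form a strict horseshoe for $g^2$.
\end{proof}

The hypothesis $p_2>p_3$ cannot be dropped. If $p_1>p_2=p_3$, the computation in Lemma \ref{lem_rows} defines an odd map $f$ for $w\ne0$. The map $|f|$ reflects $[z_3,r_3]$ onto itself, and it reflects $(0,w_R)$ onto itself when $w_R>0$. On the rest of $(0,r_3]$ it is affine and expanding. Every orbit that avoids $0$ is therefore eventually periodic.

Close to symmetry, the horseshoe coexists with a stable cycle.

\begin{proposition}\label{prop_robin}
Suppose that $p_1>p_2>p_3$ and $3p_3+p_1^2+p_2^2+p_3^2>1$. Then $f$ has an attracting fixed point with itinerary $123$ and multiplier
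\[
-m=-1+\frac{2abc}{(1-a)(1-b)(1+c)} .
\]
Every fixed point that visits the queues in the order $1,3,2$ is repelling.
\end{proposition}

\begin{proof}
Expanding both sides gives
\[
(1+a)(w_R-3b+bc)=3(3p_3+p_1^2+p_2^2+p_3^2-1).
\]
Hence $w_R>0$ and $f(w_R)<w_R$. Since $f(0)>0$, there is a fixed point in $(0,w_R)$, where the slope is $-m$ and $m<1$. The four branches with order $1,3,2$ all have slopes less than $-1$.
\end{proof}

Thus the stable direction of rotation is selected by the product $abc$, which is of third order in the asymmetry.

\subsection{Verification for Service Rates in the Ratio 3:2:1}

Condition \eqref{region} is not necessary for expansion. For $p=(1/2,1/3,1/6)$ it fails, and the map on $J=[-1/2,1]$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cll@{\qquad}cll}
\toprule
Piece & Interval & $f(w)$ & Piece & Interval & $f(w)$\\
\midrule
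1 & $[-\frac12,-\frac{29}{72}]$ & $-(12+38w)/7$ & 5 & $[-\frac2{117},0]$ & $(6+91w)/10$\\
2 & $[-\frac{29}{72},-\frac19]$ & $(3-50w)/49$ & 6 & $[0,\frac{10}{63}]$ & $(30-49w)/50$\\
3 & $[-\frac19,-\frac1{26}]$ & $-(6+65w)/7$ & 7 & $[\frac{10}{63},\frac5{14}]$ & $(30-119w)/25$\\
4 & $[-\frac1{26},-\frac2{117}]$ & $(6+221w)/5$ & 8 & $[\frac5{14},1]$ & $w-6/7$\\
\bottomrule
\end{tabular}
\end{center}
Only piece 6 contracts. It maps into piece 8, and from there into pieces 1 and 2. Piece 2 maps onto $[11/63,17/36]$, so it leads to piece 7, or through piece 8 back to pieces 1 and 2. Between two uses of piece 6, an orbit must therefore use a slope of modulus greater than $4$. Piece 8 is never used twice in succession. It follows that $|(f^n)'|\ge(50/49)^{(n-5)/2}$, and the conclusions of Theorem \ref{thm_typical} hold.

The fixed point $w=-1/36$ of piece 4 can be checked directly in \eqref{limit}. Start from $x(0)=(0,1/24,0)$. Queues $3,2,3,1$ become shortest at times $0,\frac14,\frac74,\frac94$, and $x(9/2)=x(0)$.

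\section{Chaos in the Asymmetric Logit Model}\label{sec_logit}

In this section, we prove that the horseshoe is present in the original smooth equations.

\begin{theorem}\label{thm_main}
For every $p$ satisfying \eqref{order}, there are constants $\varepsilon_0,H>0$ such that Equation \eqref{model} is chaotic, with topological entropy at least $H/\Delta$, whenever the number $\varepsilon$ in \eqref{eps} is at most $\varepsilon_0$. If \eqref{near} also holds, then for $\varepsilon\le\varepsilon_0$ every doubly infinite concatenation of the words $132$ and $1323$ is the sequence of shortest queues of a bounded solution on $\mathbb R$. Periodic concatenations are realized by periodic solutions.
\end{theorem}

We prepare the proof with two lemmas. Let $\psi(x)=x_1-\min\{x_2,x_3\}$, so that queue 1 is shortest exactly when $\psi<0$. A \emph{state} is a triple $\xi=(w,S,u)$, where $w\in I$, $S\in\mathbb R$, and $u$ is a continuous function from $[0,1]$ to the probability vectors in $\mathbb R^3$. It determines a function $x$ on $[0,\infty)$ as follows. The initial value is the unique point with $\psi=0$, $W_1=w$ and $x_1+x_2+x_3=S$. We then solve \eqref{scaled}, using $u(t)$ in place of $P(x(t-1))$ for $t\le1$. Put
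\[
d(u)=\int_0^1(1-u_1(t))\,dt .
\]
Let $X^{w,S}$ be the slowly oscillating solution of \eqref{limit} with the same initial value. By Theorem \ref{thm_map}(iii), it exists for all $t\ge0$.

\begin{lemma}\label{lem_converge}
If $(w',S')\to(w,S)$, $d(u)\to0$ and $\varepsilon\to0$, then the solution with state $(w',S',u)$ converges to $X^{w,S}$ uniformly on bounded time intervals.
\end{lemma}

\begin{proof}
Since $|x_i(t)|\le|x_i(0)|+t$, the terms $\mu_i\Delta\,x_i$ tend to zero uniformly on bounded intervals. This gives convergence on $[0,1]$. Suppose that convergence holds on $[0,k]$. At all but finitely many $t\in[0,k]$, the limit has a shortest queue $i$, and at those times $P_i(x(t))\to1$ by \eqref{eps}. Dominated convergence gives uniform convergence on $[0,k+1]$.
\end{proof}

Let $\tau(\xi)\ge1$ be the first exit from queue 1 of the solution with state $\xi$. The state at that time is
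\[
\mathcal R\xi=\Big(W_1(x(\tau)),\ \sum_ix_i(\tau),\ P(x(\tau-1+\cdot))\Big).
\]
Let $U_\delta$ be the set of functions $u$ with $d(u)\le\delta$ whose coordinates are $4\beta$-Lipschitz. This set is convex, and it is compact in the uniform norm. We write $w(\xi)$ and $u(\xi)$ for the first and last entries of a state.

\begin{lemma}\label{lem_return}
There are constants $S_0,T,\kappa>0$ and $h\in(0,1/4)$, depending only on $p$, with the following property. For every $\eta>0$ there is a $\delta>0$ such that, for all sufficiently small $\varepsilon$, the map $\mathcal R$ is a continuous map of $\mathcal K=I\times[-S_0,S_0]\times U_\delta$ into itself. On $\mathcal K$,
\begin{equation}\label{close}
\tau\le T,\qquad |w(\mathcal R\xi)-f(w(\xi))|\le\eta,\qquad d(u(\mathcal R\xi))\le3\varepsilon/\kappa,
\end{equation}
and
\begin{equation}\label{transverse}
\psi(x(\tau-t))\le-\kappa t\quad(0\le t\le1+h),\qquad \psi(x(\tau+t))\ge\kappa t\quad(0\le t\le h).
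\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_0=\tau_0(w)$ be the return time of $X=X^{w,S}$. The proof of Lemma \ref{lem_rows} shows that $\tau_0$ is bounded on $I$. Choose $T>1+\sup_I\tau_0$. The differences $X_i-X_j$ do not depend on $S$, so we may choose $S_0$ with $|X_i-X_j|\le S_0/3-1$ on $[0,T]$ for all $w\in I$.

\emph{The return time.} Fix $(w,S)\in I\times[-S_0,S_0]$. By Lemma \ref{lem_rows}, there is a time $t_*>1$ such that $\psi(X)>0$ on $(0,t_*)$ and $\psi(X)<0$ on $(t_*,\tau_0)$. Queue 1 is not fed on $(t_*,t_*+1)$, so $\psi(X)$ does not increase there. Hence $\tau_0>t_*+1$. Choose $h<1/4$ with $\tau_0-1-2h>t_*$.

Consider states whose first two entries are close to $(w,S)$, with $d(u)$ and $\varepsilon$ small. By Lemma \ref{lem_converge}, $\psi(x)$ is positive on $[1/4,t_*-1/4]$ and negative on $[t_*+1/2,\tau_0-2h]$. So there is no exit from queue 1 in $[1,\tau_0-2h]$. Also, $\psi(x)$ is bounded above by a negative constant on $[\tau_0-1-2h,\tau_0-2h]$. Consequently $P_1(x(t-1))$ is uniformly close to $1$ for $|t-\tau_0|\le2h$, and on that interval
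\[
\dot x_1-\dot x_j\ge(1-c)/2,\qquad j=2,3 .
\]
Thus $\psi(x)$ has exactly one zero there, and this zero is $\tau$. After shrinking the neighborhood we have $|\tau-\tau_0|<h$, and \eqref{transverse} holds with some $\kappa>0$ throughout the neighborhood.

For fixed parameters, $\tau$ is the zero of a strictly increasing function that depends continuously on $\xi$. So $\tau$ and $\mathcal R$ are continuous. In the limit of Lemma \ref{lem_converge}, we have $\tau\to\tau_0$ and $W_1(x(\tau))\to f(w)$. Compactness of $I\times[-S_0,S_0]$ now gives uniform constants $h$ and $\kappa$, valid for all sufficiently small $\delta$ and $\varepsilon$. Together with the continuity of $f$, it also gives the first two bounds in \eqref{close}.

\emph{Invariance.} We may assume that $\eta$ is so small that the $\eta$-neighborhood of $J$ lies in $I$. Then $w(\mathcal R\xi)\in I$.

For small $\delta$ and $\varepsilon$, we have $|x_i-x_j|\le S_0/3$ on $[0,T]$. The sum $S(t)=\sum_ix_i(t)$ satisfies $\dot S=-\Delta\sum_i\mu_ix_i$. If $S(t)\ge S_0$, then every coordinate is nonnegative, so $\dot S\le0$. Similarly, $\dot S\ge0$ if $S(t)\le-S_0$. Hence $|S(\tau)|\le S_0$.

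Finally, \eqref{transverse} gives $1-P_1(x(\tau-t))\le\min\{1,2e^{\beta(\varepsilon-\kappa t)}\}$ for $0\le t\le1$. Integrating,
\[
d(u(\mathcal R\xi))\le\frac\varepsilon\kappa+\frac2{\beta\kappa}\le\frac{3\varepsilon}\kappa .
\]
This is at most $\delta$ once $\varepsilon$ is small. For small $\varepsilon$ we also have $|\dot x_i|\le2$ on $[0,T]$, so each $P_i(x(\cdot))$ is $4\beta$-Lipschitz. Thus $\mathcal R\xi\in\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $J_0,J_1$ be the strict horseshoe for $f^n$ from Theorem \ref{thm_horseshoe}. Set $o_i=1$ if $f^n$ sends the left endpoint of $J_i$ to the left of $J_0\cup J_1$, and set $o_i=-1$ otherwise. Since $f$ is Lipschitz on $I$, taking $\eta$ small in Lemma \ref{lem_return} makes $w(\mathcal R^n\xi)$ uniformly close to $f^n(w(\xi))$. We may therefore assume that, for all $\xi\in\mathcal K$ and $v\in J_0\cup J_1$,
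\begin{equation}\label{signs}
o_i\,[w(\mathcal R^n\xi)-v]\
\begin{cases}<0&\text{if $w(\xi)$ is the left endpoint of $J_i$,}\\
>0&\text{if $w(\xi)$ is the right endpoint of $J_i$.}\end{cases}
\end{equation}

\emph{Step 1: every symbol sequence is realized.} Write $\xi=(w,\zeta)$ with $\zeta\in Z=[-S_0,S_0]\times U_\delta$, and let $\Pi_i$ be the nearest point projection of $\mathbb R$ onto $J_i$. Given $\sigma\in\{0,1\}^{\mathbb Z}$, define a continuous map of the compact convex set $\prod_{k\in\mathbb Z}(J_{\sigma_k}\times Z)$ into itself by
\[
w_k\longmapsto\Pi_{\sigma_k}\big(w_k-o_{\sigma_k}[w(\mathcal R^n\xi_k)-w_{k+1}]\big),\qquad
\zeta_k\longmapsto\zeta(\mathcal R^n\xi_{k-1}).
\]
It has a fixed point by the Schauder--Tychonoff theorem. By \eqref{signs}, no entry $w_k$ of a fixed point is an endpoint of $J_{\sigma_k}$. The bracket therefore vanishes, and $\mathcal R^n\xi_k=\xi_{k+1}$ for every $k$.

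Joining the corresponding pieces gives a solution $x^\sigma$ of \eqref{scaled} on $\mathbb R$. Its exits from queue 1 occur at times $t_k$, with $t_0=0$ and $1\le t_{k+1}-t_k\le T$, and the label at $t_{nk}$ lies in $J_{\sigma_k}$. If $\sigma$ has period $N$, we use the product over $\mathbb Z/N\mathbb Z$ instead and obtain a periodic solution. One periodic orbit accounts for only finitely many sequences, so there are infinitely many periodic orbits.

The solutions $x^\sigma$ are $2$-Lipschitz and are bounded by a constant that depends only on $p$. Hence the closure $\Lambda$ of the set of their segments is compact and invariant. For small $\varepsilon$, the queue lengths $q_i=(\lambda/\mu_i)(p_i+\mu_i\Delta\,x_i)$ are positive on $\Lambda$.

\emph{Step 2: entropy.} Let $0<\nu<\kappa h/3$. Suppose that $x^\sigma$ and $x^{\sigma'}$ differ by at most $\nu$ in every coordinate on $[-2,nNT+1]$. Their values of $\psi$ then differ by at most $2\nu$. By \eqref{transverse}, each exit from queue 1 of either solution in $[0,nNT]$ lies within $3\nu/\kappa$ of such an exit of the other. Exits are at least one time unit apart, so this matches the $k$th exits of the two solutions for $0\le k\le n(N-1)$. The matched labels differ by at most a constant times $\nu$.

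Fix $\nu$ so small that this is less than the distance between $J_0$ and $J_1$. Then $\sigma_k=\sigma'_k$ for $0\le k<N$. Thus $\Lambda$ contains $2^N$ orbits that are $\nu$-separated over a time span $nNT+3$. Its entropy is at least $H=(\log2)/(nT)$ per unit of scaled time, which is $H/\Delta$ in the original time.

\emph{Step 3: the order of the shortest queues.} Under \eqref{near}, take $n=1$, $J_0\subset(z_1,z_2)$ and $J_1\subset(z_2,0)$. We claim that, for small $\varepsilon$, the return from $t_k$ to $t_{k+1}$ has itinerary $132$ if $\sigma_k=0$ and $1323$ if $\sigma_k=1$, ignoring parentheses. Otherwise there is a sequence of counterexamples with $\varepsilon\to0$, and by shifting we may assume that $k=1$.

By \eqref{close} and Lemma \ref{lem_converge}, a subsequence converges on bounded subintervals of $[0,\infty)$ to a solution $X$ of \eqref{limit}. Its exit times and labels converge too, and we use $t_1,t_2$ for the limiting times. The labels of the exits of $X$ from queue 1 lie in $J_0\cup J_1$, which avoids $z_1,z_2,0,z_3$. So no exit of $X$ from any queue has label $0$, and $X$ has no triple tie. By Theorem \ref{thm_map}(ii), $X$ has the claimed itinerary.

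Let the shortest queue of $X$ change from $i$ to $j$ at a time $t\in[t_1,t_2]$. The function $X_i-X_j$ is piecewise linear and changes sign strictly at $t$, so both of its one-sided derivatives are positive. The queues that attain the minimum at $t-1$ are exactly those fed just before or just after $t$. On a small fixed neighborhood of $t$, the derivative $\dot x$ of an approximating solution is therefore uniformly close to the segment joining $\dot X(t-)$ and $\dot X(t+)$. Hence $x_i-x_j$ increases strictly there, while the third queue stays above both. The shortest queue thus changes exactly once near $t$. Away from these finitely many times, $x$ and $X$ have the same shortest queue by uniform convergence. So their itineraries agree, which is a contradiction.
\end{proof}

\begin{corollary}\label{cor_main}
Asymmetry in either the service rates or the preferences is enough for chaos.
\begin{enumerate}
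\item[(i)] Fix $\mu_1\ge\mu_2>\mu_3>0$ and any $\alpha_1,\alpha_2,\alpha_3$. There is a constant $M$ such that Equation \eqref{model} is chaotic for all $\lambda,\theta,\Delta>0$ with
\[
\frac{M}{\lambda\theta}\le\Delta\le\frac1M .
\]
If $\mu_1\le4\mu_3$, then for these parameters every concatenation of $132$ and $1323$ is the sequence of shortest queues of some solution.
\item[(ii)] Fix $p$ satisfying \eqref{order}. There is a constant $M$ such that Equation \eqref{model}, with a common service rate $\mu$ and preferences $\alpha_i=\lambda\theta p_i/\mu$, is chaotic whenever $M/(\lambda\theta)\le\Delta\le1/(M\mu)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $p_i=\mu_i/(\mu_1+\mu_2+\mu_3)$. Then $\gamma_i-\gamma_j=\alpha_i-\alpha_j$, so $\varepsilon\le\max_{i,j}\{1,\mu_1,|\alpha_i-\alpha_j|\}/M$. The inequality $p_1\le4p_3$ implies \eqref{near}. For (ii), every $\gamma_i$ is zero, so $\varepsilon\le1/M$. Apply Theorem \ref{thm_main} in both cases.
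\end{proof}

For three identical queues, the critical delay is asymptotic to $3\pi/(2\lambda\theta)$ as $\lambda\theta/\mu\to\infty$ \cite{nprw}. Thus, for a fixed asymmetry and large $\lambda\theta$, chaos is present at a bounded multiple of the symmetric critical delay. Our proof gives no explicit value of $M$, and we do not claim that $M$ stays bounded as the asymmetry tends to zero.

When the service rates are equal, three is the smallest number of queues that allows chaos. With two queues, $q_1+q_2$ converges, and $q_1-q_2$ satisfies a scalar delay equation with monotone feedback. By \cite{mps}, its only recurrent solutions are equilibria and periodic orbits.

\section{Conclusion and Future Research}\label{sec_conclusion}

We have shown that three queues with delayed information have chaotic solutions whenever one queue is strictly the slowest, the preferences are fixed, the delay is short compared with the service times, and $\lambda\theta\Delta$ is large. The stretching comes from one queue overtaking another before the customers respond. In the shortest queue limit, the slowly oscillating solutions are described exactly by an interval map, and chaos is typical for most service rates.

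Three questions remain open. First, Theorem \ref{thm_typical} concerns the limit model only. Smoothing the corners of $f$ may create stable cycles of long period, and we have not shown that the logit model has a chaotic attractor. Second, we have not determined the typical behavior for all service rates between the regions of Theorem \ref{thm_typical} and Proposition \ref{prop_robin}. Third, the scalar reduction for two queues fails when their service rates differ, and we do not know whether the two-queue model of \cite{dpr} can then be chaotic.

\end{document}
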